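\documentclass[leqno,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\Cc}{\mathcal C^1_{\mathrm c}(\R)}
\newcommand{\dd}{\mathrm d}
\newcommand{\br}[1]{\langle #1\rangle}
\renewcommand{\phi}{\varphi}

\title{A short convergence proof\\ for the Gauss-Galerkin approximation method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Dawson-Campillo convergence theorem for the
Gauss-Galerkin approximation of a one-dimensional Fokker-Planck equation.
The coefficients are bounded and Lipschitz, the diffusion is uniformly
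elliptic, and the initial law has an exponential moment. The proof is a single
energy estimate for the error convolved with a polynomial, and it gives a
logarithmic rate on compactly supported $\mathcal C^1$ test functions. We
deduce convergence of the filter with discrete time observation when the
observation function is bounded and almost everywhere continuous. An example
shows that bounded and measurable is not enough.
\end{abstract}

\section{Introduction}

The Gauss-Galerkin method of Dawson \cite{dawson} replaces the law of a real
diffusion by $N$ moving point masses, which must satisfy the weak
Fokker-Planck equation for polynomials of degree less than $2N$. Campillo
\cite{campillo} developed Dawson's convergence theorem and applied it to
nonlinear filtering.

Both authors argue by compactness, identification of the limit and uniqueness
(see the recent account in \cite{alecio}), and we know of no other proof. In
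\cite{campillo}, all the moments are bounded recursively and a subsequence is
extracted. Its limit is built with the existence and uniqueness theorems for
the moment problem. The limiting equation is then extended in four steps from
polynomials to bounded test functions, and its solution is shown to be unique
by parabolic regularity theory.

The proof below needs none of these steps. We regularize the error with a
kernel which is itself a \emph{polynomial}. Every translate of the kernel is an
admissible test function, so the regularized equation holds exactly. The
remainders caused by regularization are all controlled by one more polynomial,
which turns out to be a Lyapunov function for the diffusion. Apart from It\^o's
formula, the tools are the Cauchy-Schwarz inequality, Gronwall's lemma and
Euler's product for $\cosh$. We obtain the full theorem of
\cite[Section~2.2]{campillo}, with an error bound in addition.

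Several ingredients are classical. Regularization with a commutator estimate is
the method of DiPerna and Lions \cite{diperna}. Energy estimates of $H^{-1}$
type are a standard route to uniqueness for Fokker-Planck equations, see for
instance \cite{barbu}. Convolution with polynomial kernels goes back to
Landau's proof of the Weierstrass theorem. Our kernel imitates Fej\'er's, and is
built from a truncated canonical product, a familiar device in weighted
approximation \cite{levin,lubinsky}. What we add is the use of such a kernel in
the energy estimate, together with Lemma~\ref{lem.q}. For error bounds on other
quadrature and moment closure schemes, see \cite{kloeden,bal}.

Section~\ref{sec.fp} treats the Fokker-Planck equation. Section~\ref{sec.filter}
derives the convergence of the filter from the same estimate. There we need one
assumption more than \cite[Theorem~3.1]{campillo}, because that statement is
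false for a general bounded measurable observation function
(Section~\ref{sec.example}).

\medskip
Our notation is as follows:
\begin{center}
\begin{tabular}{ll}
$\PP_n$ & real polynomials of degree $\leq n$,\\
$\Cc$ & compactly supported $\mathcal C^1$ functions,\\
$\br{\nu,\phi}$ & the integral of $\phi$ against the measure $\nu$,\\
$p*\nu$ & the function $y\mapsto\int p(y-x)\,\nu(\dd x)$,\\
$\Rightarrow$ & weak convergence of probability measures.
\end{tabular}
\end{center}

\section{Approximation of the Fokker-Planck equation}
\label{sec.fp}

\subsection{The Gauss-Galerkin scheme}

Fix any $T>0$, and let $\mu_t$ be the law of $X_t$, where
\[
 \dd X_t=b(X_t)\,\dd t+\sigma(X_t)\,\dd W_t\,,\qquad 0\leq t\leq T\,,
\]
and the real Wiener process $W$ is independent of $X_0$. Write $a=\sigma^2$ and
$\LL\phi=b\,\phi'+\frac12\,a\,\phi''$. We suppose that:
\begin{description}
\item[(H1)] $b$ and $\sigma$ are bounded and measurable;
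\item[(H2)] $a$ is Lipschitz, and $a\geq\underline a$ for a constant
 $\underline a>0$;
\item[(H3)] $b$ is Lipschitz;
\item[(H4)]
 $\limsup_{n\to\infty}\bigl(\br{\mu_0,x^{2n}}/(2n)!\bigr)^{1/(2n)}<\infty$.
\end{description}
These are the assumptions of \cite{campillo}, without the continuity of $a'$.

A family $(\nu_t)_{t\leq T}$ of probability measures with finite moments will be
called a \emph{solution of order $N$} if
\begin{equation}\label{eq.fp}
 \br{\nu_t,p}=\br{\nu_0,p}+\int_0^t\br{\nu_s,\LL p}\,\dd s\,,
 \qquad t\leq T\,,\quad p\in\PP_{2N-1}\,.
\end{equation}
By It\^o's formula, (H1) and (H4), $(\mu_t)$ is a solution of every order. The
Gauss-Galerkin approximation is a solution of order $N$ of the form
$\mu^N_t=\sum_{i=1}^N w^{(i)}_t\,\delta_{x^{(i)}_t}$ such that
\begin{equation}\label{eq.init}
 \br{\mu^N_0,p}=\br{\mu_0,p}\,,\qquad p\in\PP_{2N-1}\,.
\end{equation}
As in \cite{campillo}, we take these approximations as given and study their
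limit.

\subsection{Convergence of the scheme}

\begin{theorem}\label{thm.fp}
Assume {\upshape(H1)--(H4)}. Then $\mu^N_t\Rightarrow\mu_t$ as $N\to\infty$, for
every $t\in[0,T]$. Moreover, for each $\phi\in\Cc$ there is a constant $C_\phi$
such that
\begin{equation}\label{eq.rate}
 \sup_{t\leq T}\,\bigl|\br{\mu^N_t-\mu_t,\phi}\bigr|
 \leq\frac{C_\phi}{\sqrt{\log N}}\,,\qquad N\geq2\,.
\end{equation}
\end{theorem}

By (H4) and the power series of $\cosh$, we can fix $\theta>0$ with
$\br{\mu_0,e^{\theta|x|}}<\infty$. Put
\[
 \omega(y)=\frac1{\cosh(\theta y)}\,,\qquad
 \|G\|^2=\int_\R G(y)^2\,\omega(y)\,\dd y\,.
\]
Since $\omega'=-\theta\tanh(\theta y)\,\omega$ and
$\omega''=\theta^2(1-2\omega^2)\,\omega$, we have
\begin{equation}\label{eq.omega}
 |\omega'|\leq\theta\,\omega\,,\qquad |\omega''|\leq\theta^2\omega\,,\qquad
 \omega(y+x)\leq e^{\theta|x|}\,\omega(y)\,.
\end{equation}
Below, $N\geq2$. Constants $C$ depend only on $b,\sigma,\mu_0,\theta,T$, and
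constants $C_\phi$ may also depend on $\phi$. We begin with the kernel.

\begin{lemma}\label{lem.kernel}
There is a polynomial $\kappa=\kappa_N\in\PP_{N-2}$ such that
\[
 \int_\R\kappa(u)\,\omega(u)\,\dd u=1\,,\qquad
 \int_\R u^2\kappa(u)^2\,\omega(u)\,\dd u\leq\frac{C}{\log N}\,.
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor N/2\rfloor$, $c_k=\frac{\theta}{(2k-1)\pi}$ and
$\lambda=c_1+\dots+c_n\geq\frac{\theta}{2\pi}\log N$. For real $u$, write
\[
 Q(u)=\prod_{k=1}^n(1+\mathrm i\,c_ku)=|Q(u)|\,e^{\mathrm i\alpha(u)}\,,\qquad
 \alpha(u)=\sum_{k=1}^n\arctan(c_ku)\,.
\]
As $Q(0)$ is real, $F=(\operatorname{Im}Q/u)^2=|Q|^2\,u^{-2}\sin^2\alpha$ is a
polynomial, of degree at most $2n-2$. Euler's product
$\prod_{k\geq1}(1+c_k^2u^2)=\cosh(\theta u/2)$ gives $1\leq|Q|^4\leq1/\omega$.
Since $|\alpha(u)|\leq\lambda|u|$,
\[
 \int u^2F^2\,\omega\,\dd u\leq\int\frac{\sin^4\alpha}{u^2}\,\dd u
 \leq\int\min(\lambda^2,u^{-2})\,\dd u=4\lambda\,.
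\]
For $|u|\leq1/\lambda$ we have $\lambda|u|/2\leq|\alpha(u)|\leq1$, so
$F(u)\geq\lambda^2/16$; also $\theta|u|\leq\theta/c_1=\pi$. Hence
$\int F\omega\geq\lambda/(8\cosh\pi)$, and we take $\kappa=F/\int F\omega$.
\end{proof}

To this kernel we attach a primitive $P\in\PP_{N-1}$ of $\kappa$ and the function
\begin{equation}\label{eq.q}
 q(x)=\int_\R(y-x)^2\,\kappa(y-x)^2\,\omega(y)\,\dd y
     =\int_\R u^2\kappa(u)^2\,\omega(u+x)\,\dd u\,.
\end{equation}

\begin{lemma}\label{lem.q}
We have $q\in\PP_{2N-2}$ and $\br{\mu_0,q}\leq C/\log N$. Every solution of order
$N$ satisfies $\br{\nu_t,q}\leq C\,\br{\nu_0,q}$ for $t\leq T$.
\end{lemma}

\begin{proof}
The first integral in \eqref{eq.q} shows that $q\in\PP_{2N-2}$. The second shows
that $q$ inherits the bounds \eqref{eq.omega}:
\[
 |q'|\leq\theta\,q\,,\qquad|q''|\leq\theta^2q\,,\qquad
 q(x)\leq e^{\theta|x|}\,q(0)\,.
\]
The last bound and Lemma~\ref{lem.kernel} give $\br{\mu_0,q}\leq C/\log N$. The
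first two give $|\LL q|\leq Cq$, and we apply Gronwall's lemma to \eqref{eq.fp}
with $p=q$.
\end{proof}

\begin{lemma}\label{lem.energy}
Let $(\nu_t)$ and $(\tilde\nu_t)$ be solutions of order $N$. Put
$\rho_t=\nu_t-\tilde\nu_t$ and
\[
 \varepsilon=\bigl(\|P*\rho_0\|^2+\br{\nu_0+\tilde\nu_0,q}\bigr)^{1/2}\,.
\]
Then $|\br{\rho_t,\phi}|\leq C_\phi\,\varepsilon$ for all $t\leq T$ and
$\phi\in\Cc$.
\end{lemma}

\begin{proof}
\emph{Step 1: remainders.} For continuous $g$ with
$|g(x,y)|\leq\Lambda\,|x-y|$, let
\[
 r_g(y)=\int g(x,y)\,\kappa(y-x)\,\rho_t(\dd x)\,.
\]
The Cauchy-Schwarz inequality for the measure $\nu_t+\tilde\nu_t$, which has mass
$2$, and Lemma~\ref{lem.q} give
\begin{equation}\label{eq.rem}
 \|r_g\|^2\leq2\Lambda^2\,\br{\nu_t+\tilde\nu_t,q}\leq C\Lambda^2\varepsilon^2\,.
\end{equation}

\emph{Step 2: energy estimate.} Consider the polynomials
\[
 G=G_t=P*\rho_t\,,\qquad A=\kappa*(a\rho_t)\,,\qquad B=\kappa*(b\rho_t)\,,
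\]
and note that $G'=\kappa*\rho_t$. Equation \eqref{eq.fp} with $p(x)=P(y-x)$ shows
that the coefficients of $G$ are absolutely continuous in $t$, and that
$\partial_tG=\frac12A'-B$ for almost every $t$. By \eqref{eq.rem} with
$g=a(x)-a(y)$ and with $g=b(x)-b(y)$,
\[
 \|A-aG'\|+\|B-bG'\|\leq C\varepsilon\,.
\]
In particular $\|A\|+\|B\|\leq C(\|G'\|+\varepsilon)$. We integrate by parts;
there is no boundary term, as $\omega$ decays exponentially:
\begin{align*}
 \frac{\dd}{\dd t}\|G\|^2
 &=-\int A\,G'\,\omega\,\dd y-\int(A\,\omega'+2B\,\omega)\,G\,\dd y\\
 &\leq-\underline a\,\|G'\|^2+C\varepsilon\,\|G'\|
      +C\,(\|G'\|+\varepsilon)\,\|G\|
 \;\leq\;C\,(\|G\|^2+\varepsilon^2)\,.
\end{align*}
The last inequality comes from completing the square in $\|G'\|$. Since
$\|G_0\|\leq\varepsilon$, Gronwall's lemma yields $\|G_t\|\leq C\varepsilon$.

\smallskip
\emph{Step 3: removing the kernel.} Take
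\[
 g(x,y)=\frac{\phi(x)\,\omega(y-x)-\phi(y)}{\omega(y)}\,.
\]
Then $g(y,y)=0$, and
$|\partial_xg|\leq e^{\theta|x|}\bigl(|\phi'(x)|+\theta|\phi(x)|\bigr)\leq C_\phi$
by \eqref{eq.omega}. So \eqref{eq.rem} applies with $\Lambda=C_\phi$. Since
$\int\kappa\,\omega=1$, Fubini's theorem gives
\[
 \int r_g\,\omega\,\dd y=\br{\rho_t,\phi}-\int\phi\,G_t'\,\dd y
 =\br{\rho_t,\phi}+\int\phi'\,G_t\,\dd y\,.
\]
Therefore
$|\br{\rho_t,\phi}|\leq\|1\|\,\|r_g\|+\|\phi'/\omega\|\,\|G_t\|
\leq C_\phi\,\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.fp}]
Apply Lemma~\ref{lem.energy} to $(\mu^N_t)$ and $(\mu_t)$. By \eqref{eq.init} we
have $P*\rho_0=0$ and $\varepsilon^2=2\br{\mu_0,q}$, which is at most $C/\log N$
by Lemma~\ref{lem.q}. This proves \eqref{eq.rate}. As $\mu^N_t$ and $\mu_t$ are
probability measures, convergence on $\Cc$ implies weak convergence.
\end{proof}

\begin{remark}
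The atomic form of $\mu^N_t$ played no role. Theorem~\ref{thm.fp} holds for any
solutions of order $N$ that satisfy \eqref{eq.init}.
\end{remark}

\section{Approximation of the nonlinear filter}
\label{sec.filter}

\subsection{Discrete time observation}

At times $0=t_0<t_1<\dots<t_K=T$ other than $t_0$, one observes
$y_k=h(X_{t_k})+v_k$. The $v_k$ are independent $\mathcal N(0,R)$ variables,
independent of $X$, and $R>0$. We suppose that:
\begin{description}
\item[(H5)] $h$ is bounded and measurable;
\item[(H6)] $h$ is continuous at Lebesgue almost every point.
\end{description}
Fix the observed values and put
$f_k=\exp\bigl((h\,y_k-\frac12h^2)/R\bigr)$. By Bayes' formula, the conditional
law $\eta_t$ of $X_t$ given the observations up to time $t$ is
\[
 \br{\eta_t,\phi}=\frac{\E[\phi(X_t)\,Z_t]}{\E[Z_t]}\,,\qquad
 Z_t=\prod_{k\geq1,\ t_k\leq t}f_k(X_{t_k})\,.
\]
The left limit $\eta_{t_k^-}$ is obtained by writing $Z_{t_{k-1}}$ in place of
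$Z_{t_k}$. Each $f_k$ is bounded above and away from zero, so there is $M<\infty$
with
\begin{equation}\label{eq.dom}
 \eta_t\leq M\mu_t\,,\qquad \eta_{t_k^-}\leq M\mu_{t_k}\,.
\end{equation}
By It\^o's formula, $\eta$ is a solution of every order on $[t_{k-1},t_k]$, if its
terminal value is read as $\eta_{t_k^-}$.

The Gauss-Galerkin filter $\eta^N$ of \cite{campillo} starts from $\mu^N_0$. On
$[t_{k-1},t_k]$ it is an $N$-point solution of order $N$, with terminal value
$\eta^N_{t_k^-}$. It is then updated by the same rule as $\eta$:
\begin{equation}\label{eq.bayes}
 \br{\eta^N_{t_k},\phi}
 =\frac{\br{\eta^N_{t_k^-},f_k\,\phi}}{\br{\eta^N_{t_k^-},f_k}}\,.
\end{equation}
In \cite{campillo} this is imposed only for $\phi\in\PP_{2N-1}$. That is
equivalent, since two $N$-point measures which agree on $\PP_{2N-1}$ are equal,
by Lagrange interpolation.

\begin{theorem}\label{thm.filter}
Assume {\upshape(H1)--(H6)}. For every $(y_1,\dots,y_K)$ and every $t\in[0,T]$,
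we have $\eta^N_t\Rightarrow\eta_t$ as $N\to\infty$.
\end{theorem}

\begin{proof}
First, $f_k$ is continuous $\eta_{t_k^-}$-almost everywhere. This is clear for
continuous $h$. In general it follows from (H6), \eqref{eq.dom} and the fact that
$\mu_t$ has a density for $t>0$. For the latter we use
\cite[Theorem~2.1]{fournier}: if the drift is measurable with at most linear
growth, and the diffusion coefficient is H\"older of exponent greater than $1/2$
and never zero, then a solution started at a point has a density at each positive
time. It applies after conditioning on $X_0$ and replacing $\sigma$ by the
Lipschitz function $\sqrt a$, which does not change the law of $X$.

We show by induction on $k$ that every moment of $\eta^N_{t_k}$ converges to that
of $\eta_{t_k}$, and obtain the theorem along the way. For $k=0$ this follows
from \eqref{eq.init}. Suppose that it holds at time $s=t_{k-1}$.

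\smallskip
\emph{Prediction.} Fix $m\geq2$. For $N\geq m$, both $\eta^N$ and $\eta$ are
solutions of order $m$ on $[s,t_k]$, so Lemma~\ref{lem.energy} applies with the
kernel $\kappa_m$. As $N\to\infty$, the coefficients of $P*(\eta^N_s-\eta_s)$
tend to $0$. Thus, by \eqref{eq.dom} and Lemma~\ref{lem.q},
\[
 \varepsilon^2\longrightarrow2\br{\eta_s,q}\leq2M\br{\mu_s,q}
 \leq\frac{CM}{\log m}\,.
\]
Since $m$ is arbitrary, $\eta^N_t\Rightarrow\eta_t$ for $s\leq t<t_k$, and
$\eta^N_{t_k^-}\Rightarrow\eta_{t_k^-}$.

\smallskip
\emph{Correction.} For $p=1+x^{2j}$ the ratio $\LL p/p$ is bounded. By Gronwall's
lemma and the induction hypothesis, each even moment of $\eta^N_{t_k^-}$ is
therefore bounded in $N$. Let $\psi$ be continuous with polynomial growth. Then
$f_k\psi$ is uniformly integrable with respect to the measures $\eta^N_{t_k^-}$,
and continuous $\eta_{t_k^-}$-almost everywhere. Hence
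$\br{\eta^N_{t_k^-},f_k\psi}\to\br{\eta_{t_k^-},f_k\psi}$, and \eqref{eq.bayes}
gives $\br{\eta^N_{t_k},\psi}\to\br{\eta_{t_k},\psi}$. This proves both weak
convergence and convergence of moments at time $t_k$.
\end{proof}

Induction over the observation times is also the approach of \cite{campillo}.
Carrying convergence of moments through it is done in \cite{zhao} for a related
filter.

\begin{remark}
Continuous time observation is reduced in {\upshape\cite[Section~3.2]{campillo}}
to the discrete case, for bounded $h$ of class $\mathcal C^2$. That reduction does
not involve the Gauss-Galerkin method and we do not reprove it.
Theorem~\ref{thm.filter} covers the discrete problems to which it leads.
\end{remark}

\subsection{Example}
\label{sec.example}

Theorem~3.1 of \cite{campillo} is stated under (H1)--(H5) and continuity of $a'$.
We show that these assumptions do not suffice.

Take $b=0$, $\sigma=1$, $\mu_0=\mathcal N(0,1)$ and $K=T=R=1$. Then $\LL$ maps
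$\PP_{2N-1}$ into itself, so \eqref{eq.fp} is a closed linear system for the first
$2N$ moments. Before the observation, $\eta^N_t$ is therefore the $N$-point
Gauss-Hermite rule for $\mathcal N(0,1+t)$, whatever $h$ may be. This rule is
symmetric, and for even $N$ it has no node at $0$.

Let $D$ be the countable set of all positive nodes of the measures
$\eta^N_{1^-}$, $N\geq1$, and let $h$ be the indicator function of $D$. Then $f_1$
equals $\gamma=e^{y_1-1/2}$ on $D$ and $1$ elsewhere. Since $D$ is Lebesgue null,
$\eta_1=\mathcal N(0,2)$. For even $N$, however, \eqref{eq.bayes} gives
\[
 \eta^N_1\bigl((0,\infty)\bigr)=\frac{\gamma}{1+\gamma}\,.
\]
So $\eta^N_1$ fails to converge weakly to $\eta_1$ for every observation
$y_1\neq\frac12$.

\end{document}
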